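# Exact Convergence Rates and Optimal Noise Schedules for Discrete Model-Based Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Model-Based Diffusion (Discrete MBD) is a training-free optimizer for problems with $N$ variables of $K$ categories each. It runs $M$ denoising steps and draws $S_1+S_2$ samples in each. Its existing guarantee needs on the order of $K^N$ samples and bounds the failure probability by $O(M^{-(S_2-1)})$ when $S_1\ge S_2$. We prove a finite-step bound that is never weaker and gives convergence for all sample sizes. The resulting step count is polynomial in $N$ and $K$ when polynomially many cost levels can be descended by moves of bounded size. We then determine the exact decay exponent of the failure probability for every unconstrained problem with distinct costs, given $S_1\ge2$ and noise that vanishes like a power. Finally, if every nonoptimal solution can be improved by changing at most $D$ variables, the best worst-case exponent over all monotone noise schedules, including adaptive ones, is $S_2-1+S_1/D$. One explicit schedule attains it for all $D$, $S_1$, and $S_2$.

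## I. Introduction

Task assignment, scheduling, and mode selection require a robot team to optimize over an exponentially large finite set. Sampling-based optimizers suit these problems because they need only cost evaluations. To budget their computation, one must know how many iterations are needed and how quickly further iterations reduce the risk of a suboptimal answer.

We study these questions for Discrete MBD, introduced by Lee, Vielmetti, Wang, and Panagou [1], which combines Model-Based Diffusion [2] with categorical diffusion [3]. For an $L$-Lipschitz schedule $a$ and $S_1\ge S_2\ge1$, their Theorem 1 bounds the probability of returning a global minimizer by

$$
\Pr(x^{(0)}\in\mathcal X^\star)\ge\Big(1-\Big(1-\frac{\gamma_N}{K^N}\Big)^{S_1M}\Big)\Big[1-\frac{\rho^{S_2}}{M^{S_2-1}}\Big]_+,\tag{1}
$$

where $\gamma_N=\int_0^1(1-a(\tau))^Nd\tau$ and $\rho=N^2L/a(1)$. The right side stays below $1/2$ until $S_1M\ge K^N/2$, however easy the problem is, and it does not tend to one when $S_2=1$. The authors of [1] note that it is loose for large problems and propose studying adaptive schedules.

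Several lines of work are related. Diffusion-style optimizers in continuous spaces are analyzed in [4]. In discrete spaces, the fitness-level method [5] bounds the time needed to descend a sequence of cost levels. It has versions with tail bounds [6] and versions for algorithms that may discard their best solution [7], [8]. The two sampling stages of Discrete MBD also resemble the mutation and biased crossover of the $(1+(\lambda,\lambda))$ genetic algorithm [9], [10]. These discrete analyses concern the first time an optimum is found, whereas (1) concerns the final iterate.

Final-iterate exponents are known for simulated annealing and its generalizations, through the work of Catoni [11] and Trouvé [12]. Cot and Catoni [13] give schedules that are optimal for all landscapes at once, and Cerf [14] and François [15] apply such methods to evolutionary algorithms. In that theory, transition probabilities are powers of one small parameter. In Discrete MBD they depend on both the noise level and the speed at which it falls, and at constant noise no worsening move is possible.

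We take the idea of cost levels from [5] and the ideas of path costs and optimal exponents from [11]–[13], and we develop the estimates that this two-parameter chain requires. The algorithm is left unchanged. Our results are the following.

- We prove a finite-step bound that implies (1), covers all $S_1,S_2\ge1$, and gives polynomial step counts on structured problems (Theorem 1 and Corollary 1).
- We express the exact failure exponent of a given problem through shortest paths (Theorem 2).
- We find the worst-case rate up to constant factors, prove a lower bound for adaptive schedules, and match its exponent with a fixed schedule (Theorem 3).

## II. Preliminaries

Let $\mathcal X=\{0,\dots,K-1\}^N$ with $K\ge2$, let $d$ be the Hamming distance, and write $[t]_+=\max\{t,0\}$. A problem consists of a cost $J:\mathcal X\to\mathbb R$ and a nonempty feasible set $\mathcal C$. For a temperature $\lambda>0$, put $p_0(x)\propto\mathbb I\{x\in\mathcal C\}e^{-J(x)/\lambda}$. One solution is *better* than another if it has strictly larger $p_0$. The set of feasible minimizers is $\mathcal X^\star$.

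The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants, also denoted by $b$ and $C$. These may depend on the problem and on fixed parameters, but not on $M$ or the step index.

### A. Discrete MBD

We keep the schedule assumption of [1].

**Assumption 1.** The noise levels are $u_i=1-a(i/M)$ for $0\le i\le M$. The function $a:[0,1]\to(0,1]$ is nonincreasing, is $L$-Lipschitz, and equals $1$ exactly at $0$. We write $a_{\min}=a(1)$.

Define

$$
\beta_i=\frac{u_i-u_{i-1}}{1-u_{i-1}},\qquad c_i=\frac{\beta_i}{u_i}\in[0,1].
$$

The one-step and cumulative noising matrices are $Q_i=(1-\beta_i)I+\frac{\beta_i}{K}\mathbf 1\mathbf 1^\top$ and $\overline Q_i=(1-u_i)I+\frac{u_i}{K}\mathbf 1\mathbf 1^\top$. The algorithm draws $x^{(M)}$ uniformly. For $i=M,\dots,1$, with $x=x^{(i)}$, step $i$ has three parts.

*(a) Sample.* Draw independent proposals $z_1,\dots,z_{S_1}$. Each is obtained from $x$ by redrawing every variable uniformly, independently with probability $u_i$. A given solution at distance $j$ is thus proposed with probability $\varphi_j(u_i)$, where

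$$
\varphi_j(u)=(u/K)^j(1-u+u/K)^{N-j}\in[K^{-N}u^j,\,u^j].\tag{2}
$$

This is nonincreasing in $j$.

*(b) Approximate.* Form the mixture of the posteriors $q_i(\cdot\mid x,z_t)$ with weights proportional to $p_0(z_t)$. Under $q_i(\cdot\mid x,z)$ the variables are independent. A variable with category $m$ in $x$ and $m'$ in $z$ receives category $j$ with probability

$$
[\overline Q_{i-1}]_{m'j}\,[Q_i]_{jm}\big/[\overline Q_i]_{m'm}.\tag{3}
$$

*(c) Select.* Draw $y_1,\dots,y_{S_2}$ independently from the mixture. Let $x^{(i-1)}$ be a best one of the $S_1+S_2$ samples.

Ties may be broken arbitrarily, and any mixture weights may be used if all proposals are infeasible. The failure probability is $\mathcal E_M=\Pr(x^{(0)}\notin\mathcal X^\star)$.

### B. Landscapes and Schedules

**Ladders:** For integers $1\le D\le N$ and $H\ge1$, a *$(D,H)$-ladder* is a chain

$$
\mathcal X^\star=\mathcal A_0\subseteq\mathcal A_1\subseteq\dots\subseteq\mathcal A_H=\mathcal X
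$$

of sets of the form $\{p_0\ge t\}$, such that every solution in $\mathcal A_h$ is within distance $D$ of $\mathcal A_{h-1}$. Every problem has an $(N,1)$-ladder.

**Escape radius:** Let $r(x)$ be the distance from $x$ to the nearest better solution, with $r=\infty$ on $\mathcal X^\star$. Let $\mathcal P_D$ be the class of problems with $r\le D$ outside $\mathcal X^\star$. The superlevel sets of $p_0$ give each such problem a $(D,H)$-ladder for some $H$. The class $\mathcal P_N$ contains all problems.

A problem is *generic* if $\mathcal C=\mathcal X$ and $J$ is injective. Its minimizer is then denoted by $x^\star$.

**Order of a schedule:** A schedule satisfying Assumption 1 has *order* $\nu\ge1$ if $-a'(\tau)\asymp\tau^{\nu-1}$ on some interval $(0,\tau_0]$. Integrating on this interval, and using the Lipschitz bound beyond it, gives

$$
u_i\asymp(i/M)^\nu,\qquad c_i\lesssim1/i,\qquad c_i\asymp1/i\ \text{ for }i\le\tau_0M.\tag{4}
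$$

Linear schedules and the offset cosine schedule used in [1] have order $1$.

**Adaptive schedules:** An *adaptive schedule* fixes $u_M\in(0,1)$ and $u_0=0$. At the start of each step $i\ge2$, it chooses $u_{i-1}\in(0,u_i]$. The choices may depend on $M$, on the problem, and on all earlier samples. Schedules satisfying Assumption 1 are special cases.

## III. Theoretical Analysis

### A. Finite-Step Guarantee

Our bound uses two quantities for each step:

$$
\sigma_i=1-\big(1-\varphi_D(u_i)\big)^{S_1},
$$

$$
\epsilon_i=\min\Big\{\min(1,Nu_i)^{S_1}\min(1,Nc_i)^{S_2},\ \min_{s}\,(7sN\beta_i)^s\Big\},\tag{5}
$$

where $s$ ranges over $1,\dots,\min(S_1,S_2)$. The first bounds the chance of descending a level from below. The second bounds the chance of losing the current solution from above.

**Theorem 1.** *Suppose Assumption 1 holds, $S_1,S_2\ge1$, and the problem has a $(D,H)$-ladder. Let $B_j$ be independent Bernoulli variables with means $\sigma_j$. Put $F_i=\Pr(B_1+\dots+B_i<H)$, with $F_0=1$. Then for all $\lambda>0$ and $1\le n\le M$,*

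$$
\Pr(x^{(0)}\in\mathcal X^\star)\ge(1-F_n)\prod_{i=1}^n(1-\epsilon_iF_{i-1}).\tag{6}
$$

*If $S_1\ge S_2$, then for the $(N,1)$-ladder and $n=M$ the right side of (6) is at least that of (1).*

**Corollary 1.** *Suppose Assumption 1 holds.*

*(A) For every problem and all $S_1,S_2\ge1$, we have $\mathcal E_M\to0$. More generally, $\Pr(x^{(i)}\in\mathcal X^\star)\to1$ whenever $i=o(M)$.*

*(B) Suppose the problem has a $(D,H)$-ladder with $D/N\le\min\{1/2,1-a_{\min}\}$, and put $R=(eNK/D)^D$. Let $\delta\in(0,1)$, and let $s$ be an integer with $2\le s\le\min(S_1,S_2)$. Then $\mathcal E_M\le\delta$ whenever*

$$
M\ge NL\max\Big\{8\Big(1+\frac{2R}{S_1}\Big)\Big(H+\ln\frac1\delta\Big),\ 14s\Big(\frac{28sD}{\delta}\Big)^{1/(s-1)}\Big\}.\tag{7}
$$

*Proof:* See Section VI for both statements.

**Sources of the gain:** Bound (1) credits only direct jumps to the optimum and counts every later loss as a failure. Bound (6) credits gradual progress. It also discounts a loss at step $i$ by $F_{i-1}$, since the remaining steps may repair it. The step count (7) contains neither $K^N$ nor $1/a_{\min}$.

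**Necessity of $R$:** Take $J=d(\cdot,x^\circ)$ for a fixed $x^\circ$, and lower the cost of one uniformly random solution at distance $D$ from $x^\circ$ to $-1$. This problem has a $(D,N+1)$-ladder. Each unsuccessful evaluation rules out at most one location of the minimizer. Any method based on cost evaluations therefore needs on the order of $\binom ND(K-1)^D\ge R/(2e)^D$ of them.

**Remark 1.** If the current solution were always kept as a candidate, the same proof would give (6) with $\epsilon_i=0$, which is a classical fitness-level bound. The polynomial rates below arise because the algorithm of [1] does not keep it.

### B. Exact Rate for a Given Problem

Consider a generic problem, and put

$$
g(x,y)=\min\{d(x,z):J(z)\ge J(y)\}.
$$

For $y\ne x$, this vanishes exactly when $y$ is better than $x$. For $k\ge0$, give each directed edge $(x,y)$ with $x\ne y$ the length

$$
w_k(x,y)=d(x,y)+(S_1-1+kS_2)\,g(x,y)-\min\{k,r(x)\}.\tag{8}
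$$

Improving edges have nonnegative length, and worsening edges have length at least $S_1$. Let $\Lambda_k$ be the length of a shortest path from $x^\star$ to

$$
\mathcal Z_k=\{y\ne x^\star:r(y)\ge k\},
$$

with $\Lambda_k=\infty$ if this set is empty.

**Theorem 2.** *For every generic problem, every schedule of order $\nu$, and all $S_1\ge2$, $S_2\ge1$, and $\lambda>0$, as $M\to\infty$,*

$$
M^{-\kappa}\lesssim\mathcal E_M\le M^{-\kappa+o(1)},\qquad\kappa=\min_{k\in\{0,\dots,N\}}\frac{\Lambda_k}{k+1/\nu}.\tag{9}
$$

*Proof:* See Section VI.

**How failures occur:** Suppose the noise level is $u$ and about $u^{-k}$ steps remain. The run then spends about $u^{-\min\{k,r(x)\}}$ steps at $x$, and it leaves for $y$ with probability about $u^{w_k(x,y)}$. A solution in $\mathcal Z_k$ can hold the run until the end. The dominant failures therefore find the optimum, lose it late, and follow a shortest path into $\mathcal Z_k$. The exponent depends on $J$ only through the ordering of solutions, and it does not depend on $\lambda$.

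### C. Worst-Case Rate and Optimal Schedule

Define

$$
\kappa_{\nu,D}=\min\Big\{\nu S_1,\ \frac{S_1+D(S_2-1)}{D+1/\nu}\Big\},\qquad\kappa_D^\star=S_2-1+\frac{S_1}{D}.
$$

Let $\psi_M=M^{-\kappa_{\nu,D}}$, multiplied by $\ln M$ when $\nu S_1=S_2-1$.

**Theorem 3.** *Let $1\le D\le N$, $S_1,S_2\ge1$, and $\lambda>0$. There is a generic problem in $\mathcal P_D$, called the trap, such that the following hold as $M\to\infty$.*

*(A) Under any schedule of order $\nu$, every problem in $\mathcal P_D$ has $\mathcal E_M\lesssim\psi_M$, and the trap has $\mathcal E_M\asymp\psi_M$.*

*(B) Under any adaptive schedule, the trap has $\mathcal E_M\gtrsim M^{-\kappa_D^\star}$, with a constant independent of the schedule.*

*(C) Under the schedule $a(\tau)=1-e^{-1/\tau}$, $a(0)=1$, which satisfies Assumption 1, every problem in $\mathcal P_D$ has $\mathcal E_M\le M^{-\kappa_D^\star+o(1)}$.*

*Proof:* See Section VI.

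**Effects of the schedule and sample sizes:** The upper bounds in Theorem 3 allow constraints and tied costs. For $\nu=1$ and $S_1\ge S_2$, the worst-case exponent exceeds the exponent $S_2-1$ of (1) by exactly $(S_1-S_2+1)/(D+1)$. Flatter schedules improve it further, because $\kappa_{\nu,D}$ increases to $\kappa_D^\star$ as $\nu\to\infty$. The schedule in (C) reaches this limit without knowing $D$.

## IV. Consequences for Task Allocation and Integer Programs

**Allocation with convex load costs:** Let $x$ assign each of $N$ robots to one of $K$ tasks. Write $[x]_l$ for the task of robot $l$ and $n_j(x)$ for the number of robots at task $j$. Consider

$$
J(x)=\sum_l W_{l,[x]_l}+\sum_jf_j(n_j(x)),
$$

with integer assignment costs $W$ and convex integer-valued $f_j$. Suppose $\Delta=\max J-\min J\ge1$.

The standard flow decomposition argument gives a ladder. Fix a minimizer $x^\star$, and draw an arc $[x]_l\to[x^\star]_l$ for every robot on which the two differ. These arcs split into at most $N$ simple cycles and simple paths, with each path leading from a task with surplus load to a task with a deficit. Each piece reassigns at most $K$ robots.

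By convexity, the cost changes from applying the pieces separately to $x$ sum to at most $J(x^\star)-J(x)$. Hence some piece removes at least a $1/N$ fraction of the gap. With $H=\lfloor N\ln\Delta\rfloor+1$, the sets

$$
\mathcal A_h=\{J-\min J\le\Delta(1-1/N)^{H-h}\}
$$

therefore form a $(K,H)$-ladder.

For fixed $K$, $\delta$, schedule, and $S_1,S_2\ge2$, Corollary 1 shows that $O(N^{K+2}\ln(2\Delta))$ steps suffice. Bound (1) requires a number exponential in $N$.

**Integer quadratic programs:** The random quadratic programs tested in [1] have an independent Gaussian linear term. They are thus generic almost surely, and Theorem 2 applies. For the sample sizes used there, $S_1=1536$ and $S_2=512$, the worst-case exponents are as follows.

| $D$ | Bound (1) | Exact, cosine schedule | Exact, optimal schedule |
|---|---|---|---|
| 1 | 511 | 1023.5 | 2047 |
| 2 | 511 | ≈ 852.7 | 1279 |
| 10 | 511 | ≈ 604.2 | 664.6 |

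## V. Conclusions

We strengthened the finite-step guarantee of Discrete MBD, computed its exact failure exponent on generic problems, and identified the best worst-case exponent available to a monotone noise schedule.

Some questions remain. Theorems 2 and 3 are asymptotic, and their constants may be large, so only (6) and (7) apply to a specified budget. Theorem 2 excludes ties, which the priority encoding of [1] produces. We also do not know whether the product of factors in (7) is optimal.

## VI. Appendix

We begin with four lemmas, whose constants do not depend on the schedule. Let $\mathcal F_i$ denote the history before the samples of step $i$ are drawn. It determines $x^{(i)}$, $u_i$, and $u_{i-1}$. We use the conventions $0^0=1$ and $u^\infty=0$ for $0\le u<1$.

**Lemma 1.** *For all $x,y,z\in\mathcal X$:*

*(A) $1-q_i(x\mid x,z)\le c_i\min\{N,\,d(x,z)+Nu_i\}$.*

*(B) $q_i(y\mid x,z)\le c_i^{d(x,y)}u_i^{[d(x,y)-d(x,z)]_+}$.*

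*(C) $q_i(z\mid x,z)\ge K^{-N}c_i^{d(x,z)}$ and $q_i(\{x,z\}\mid x,z)\ge K^{-N}$.*

*Proof:* Consider one variable in (3). If $m'\ne m$, a category $j\ne m$ has probability $c_i[\overline Q_{i-1}]_{m'j}$. The variable thus leaves $m$ with probability at most $c_i$, and it takes $m'$ with probability at least $c_i/K$. One of $m$ and $m'$ is a most likely category, and the same alternative holds for all variables of this type.

If $m'=m$, a category $j\ne m$ has probability $\beta_iu_{i-1}/(K^2[\overline Q_i]_{mm})\le\beta_i/K$. The variable thus leaves $m$ with probability at most $\beta_i=c_iu_i$, and it stays with probability at least $1/K$.

A union bound gives (A). Among the variables where $y$ differs from $x$, at least $[d(x,y)-d(x,z)]_+$ are of the second type, which gives (B). Multiplying the lower bounds gives (C). ∎

**Lemma 2.** *Given $\mathcal F_i$, the probability that no sample of step $i$ equals $x^{(i)}$ is at most $\epsilon_i$.*

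*Proof:* Put $\mu=Nu_i$, $d_t=d(x^{(i)},z_t)$, and $Z=\max_td_t$. Let $E$ be the event that every $d_t\ge1$, and let $\pi=\Pr(d_1\ge1)\le\min(1,\mu)$. By Lemma 1(A), for any mixture weights, the probability in question is at most

$$
\mathbb E\Big[\mathbb I_E\,\min\{1,\ c_iN,\ c_i(Z+\mu)\}^{S_2}\Big].
$$

Since $\Pr(E)=\pi^{S_1}$, this gives the first bound in (5).

For the second, fix $s\le\min(S_1,S_2)$. As $c_i\mu=N\beta_i$, it suffices to show that $\mathbb I_E\min\{N,Z+\mu\}$ has $L^s$ norm at most $7s\mu$. If $u_i>1/2$, this follows from $N<2\mu$.

Suppose $u_i\le1/2$. Then $1-\pi\ge(1-u_i)^N\ge4^{-\mu}$. Using $S_1\le s(S_1-s+1)$ and $(j+1)\pi^j\le1/(1-\pi)$, we obtain

$$
S_1\pi^{S_1-1}\le s\mu^{s-1}4^\mu.
$$

Also, $\mathbb E[2^{d_1}\mathbb I\{d_1\ge1\}]\le2\,\mathbb E[2^{d_1}-1]\le2(e^\mu-1)\le2\mu e^\mu$. Since $2^Z\le\sum_t2^{d_t}$, independence yields

$$
\mathbb E[\mathbb I_E2^Z]\le S_1\pi^{S_1-1}\cdot2\mu e^\mu\le2s\mu^s(4e)^\mu\le(2\mu)^s2^{4\mu}.
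$$

Because $[t]_+^s\le s^s2^t$, the $L^s$ norm of $\mathbb I_E[Z-4\mu]_+$ is at most $2s\mu$. The norm of $\mathbb I_E(Z+\mu)$ is therefore at most $(2s+5)\mu\le7s\mu$. ∎

**Lemma 3.** *For a generic problem, let $P_i$ be the transition matrix of step $i$. For $y\ne x$,*

$$
P_i(x,y)\lesssim u_i^{d(x,y)}\big(u_i^{S_1-1}c_i^{S_2}\big)^{g(x,y)},\tag{10}
$$

*and the reverse bound holds if $S_1\ge2$ or $d(x,y)=1$. Moreover,*

$$
P_i(x,x)\gtrsim1,\qquad1-P_i(x,x)\lesssim u_i^{r(x)}+\beta_i.\tag{11}
$$

*Proof:* Write $g=g(x,y)$. If $y$ is selected, every sample has cost at least $J(y)$ and hence distance at least $g$ from $x$. Fix the values of all samples, and the mixture component $t(j)$ that produces each $y_j$. By (2) and Lemma 1(B), this outcome has probability at most

$$
\prod_tu_i^{d(x,z_t)}\prod_jc_i^{d(x,y_j)}u_i^{[d(x,y_j)-d(x,z_{t(j)})]_+}.
$$

The exponent of $c_i$ is at least $S_2g$. The exponent of $u_i$ is at least $d(x,y)+(S_1-1)g$, whether $y$ occurs as some $z_t$ or as some $y_j$. Summing over the finitely many outcomes proves (10).

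For the reverse bound with $g=0$, require $z_1=y$, all other proposals equal to $x$, and all $y_j\in\{x,y\}$. Then $y$ is selected. By (2) and Lemma 1(C), this event has probability $\gtrsim u_i^{d(x,y)}$. The same argument with $y=x$ gives $P_i(x,x)\gtrsim1$.

For $g\ge1$, let $z$ attain the minimum defining $g$, choosing $z=y$ if $d(x,y)=1$. Require $z_1=y$ and all other samples equal to $z$. Then $y$ is selected. Under either hypothesis, some proposal equals $z$, and its weight is bounded below because $p_0>0$ on $\mathcal X$. Now (2) and Lemma 1(C) give the reverse of (10).

Finally, (10) bounds each improving move by $Cu_i^{r(x)}$ and each worsening move by $Cu_ic_i=C\beta_i$. This completes (11). ∎

**The trap:** Let $x^\star=(0,\dots,0)$, and let $x^\circ$ have its first $D$ entries equal to $1$ and the rest equal to $0$. Set $J(x^\star)=-1$. For all other $x$, set $J(x)=d(x,x^\circ)+\zeta(x)$, with distinct $\zeta(x)\in[0,1)$. Then $r(x^\circ)=D$.

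For $x\notin\{x^\star,x^\circ\}$, obtain $x^+$ by correcting the first entry in which $x$ differs from $x^\circ$. This is a better neighbor of $x$. It differs from $x^\star$ because its first entry is $1$. In particular, the trap is generic and belongs to $\mathcal P_D$.

**Lemma 4.** *There is $b_0>0$ with the following property for the trap under any adaptive schedule. Call step $i$ late if $(i-1)u_{i-1}^D\le b_0$, so that the late steps form a possibly random set $\{1,\dots,T\}$.*

*(A) If $\delta\in(0,1]$ and $\sum_{i\le T}u_i^{S_1}c_i^{S_2}\ge\delta$ surely, then $\mathcal E_M\gtrsim\delta$.*

*(B) If $T=M$ surely, then $\mathcal E_M\gtrsim1$.*

*Proof:* Let $A$ be the event that some late step ends away from $x^\star$. We first show that $\mathcal E_M\gtrsim\Pr(A)$. Condition on the history through the first such step $i$. If $b_0\le2^{-D}$, the remaining steps satisfy

$$
\sum_{j<i}u_j^D\le b_0,\qquad\sum_{j<i}\beta_j\le2u_{i-1}\le2b_0^{1/D}.
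$$

For $x\notin\{x^\star,x^\circ\}$, Lemma 3 and $\beta_j\le u_j$ give $P_j(x,x^+)\ge b\,(1-P_j(x,x))$. With probability at least $b^N$, every move is therefore of the form $x\to x^+$ until the run ends or reaches $x^\circ$.

By (11), the probability of then leaving $x^\circ$ is at most $C(b_0+2b_0^{1/D})$. Choose $b_0$ to make this at most $1/2$. It follows that $\mathcal E_M\ge\frac12b^N\Pr(A)$.

From any solution, step $i$ ends away from $x^\star$ with probability $\gtrsim u_i^{S_1}c_i^{S_2}$. From $x^\star$, this follows by moving to a neighbor, and from other solutions by staying in place. Let $A_i\in\mathcal F_i$ be the event that step $i$ is late and every previously executed late step ended at $x^\star$. Outside $A$, the event $A_i$ holds for all $i\le T$. Hence

$$
\Pr(A)=\sum_i\Pr(A_i,\ x^{(i-1)}\ne x^\star)\gtrsim\mathbb E\sum_i\mathbb I_{A_i}u_i^{S_1}c_i^{S_2}\ge\delta\,(1-\Pr(A)).
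$$

This proves (A). For (B), note that $\Pr(A)\ge\Pr(x^{(M-1)}=x^{(M)}\ne x^\star)\gtrsim1$. ∎

### Proof of Theorem 1

**(Step 1)** Let $h(x)=\min\{h:x\in\mathcal A_h\}$ and $G_i(h)=\Pr(B_1+\dots+B_i\ge h)$. Then $G_i$ is nonincreasing in $h$, equals $1$ for $h\le0$, and satisfies

$$
G_i(h)=G_{i-1}(h)+\sigma_i\big(G_{i-1}(h-1)-G_{i-1}(h)\big).
$$

Condition on $\mathcal F_i$, and write $h=h(x^{(i)})$ and $h'=h(x^{(i-1)})$. If $h\ge1$, each proposal lies in $\mathcal A_{h-1}$ with probability at least $\varphi_D(u_i)$, so $\Pr(h'<h)\ge\sigma_i$. Lemma 2 gives $\Pr(h'>h)\le\epsilon_i$. Since $h'\le H$, for every $h\ge0$ we get

$$
\mathbb E[G_{i-1}(h')\mid\mathcal F_i]\ge G_i(h)-\epsilon_i\big(G_{i-1}(h)-G_{i-1}(H)\big).
$$

The last difference is at most $G_{i-1}(h)(1-G_{i-1}(H))\le G_i(h)F_{i-1}$. Thus

$$
\mathbb E[G_{i-1}(h')\mid\mathcal F_i]\ge(1-\epsilon_iF_{i-1})\,G_i(h).
$$

Iterate this for $i=1,\dots,n$. Since $G_0(h)=\mathbb I\{h=0\}$ for $h\ge0$, and $G_n(h)\ge1-F_n$ for $h\le H$, we obtain (6).

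**(Step 2)** Take the $(N,1)$-ladder. Monotonicity of $a$ gives $\frac1M\sum_iu_i^N\ge\gamma_N$. By the arithmetic–geometric mean inequality,

$$
F_M=\prod_i\big(1-u_i^N/K^N\big)^{S_1}\le\big(1-\gamma_N/K^N\big)^{S_1M}.
$$

If $S_1\ge S_2$, the first bound in (5) gives $\epsilon_i\le(N^2\beta_i)^{S_2}\le(\rho/M)^{S_2}$, as in [1]. The product in (6) is then at least $[1-M(\rho/M)^{S_2}]_+$. ∎

Markov's inequality applied to $2^{-\sum_jB_j}$, together with (6), gives two bounds used below:

$$
F_i\le2^{H-1}\exp\Big(-\frac12\sum_{j\le i}\sigma_j\Big),\qquad\mathcal E_M\le F_n+\sum_{i\le n}\epsilon_iF_{i-1}.\tag{12}
$$

### Proof of Corollary 1

**(A)** Fix $\eta\in(0,1)$. The steps $\eta M/2<i\le\eta M$ have $u_i\ge1-a(\eta/2)>0$. By (2), one of them samples a minimizer with probability $1-o(1)$.

By Lemma 2 with $s=1$, the probability that some step $i\le\eta M$ omits its current solution is at most $7NL\eta/a_{\min}$. Hence, with probability at least $1-7NL\eta/a_{\min}-o(1)$, we have $x^{(i)}\in\mathcal X^\star$ for all $i\le\eta M/2$. Let $M\to\infty$ and then $\eta\to0$.

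**(B)** Let $n$ be the largest index with $u_n\le D/N$. The $u_i$ increase from $0$ to at least $D/N$ in increments of at most $L/M$. So at least $\lfloor M/(2NL)\rfloor\ge M/(4NL)$ of them lie in $[(D-\frac12)/N,\,D/N]$. On this interval,

$$
\varphi_D(u)\ge\Big(\frac{D}{NK}\Big)^D\Big(1-\frac1{2D}\Big)^D\Big(1-\frac DN\Big)^{N-D}\ge\frac1{2R}.
$$

Since $(1-t)^{S_1}\le1/(1+S_1t)$, these steps have $\sigma_i\ge1/(1+2R/S_1)$. By (7) and (12), $F_n\le2^{H-1}e^{-H}\delta\le\delta/2$.

For $i\le n$ we have $\beta_i\le2(u_i-u_{i-1})$. Thus $\beta_i\le2L/M$ and $\sum_{i\le n}\beta_i\le2D/N$. By (5) and (7),

$$
\sum_{i\le n}\epsilon_i\le14sD\,(14sNL/M)^{s-1}\le\delta/2.
$$

The claim follows from (12). ∎

### Proof of Theorem 2

**(Step 1: lower bound)** Let $k$ attain the minimum in (9). Suppose first that $k=0$, so $\kappa\ge\nu S_1$. Since $c_1=1$, Lemma 3 shows that step $1$ ends away from $x^\star$ with probability $\gtrsim u_1^{S_1}\asymp M^{-\nu S_1}$ from any solution. This suffices.

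Now let $k\ge1$, and let $x^\star=x_0,\dots,x_l\in\mathcal Z_k$ be a shortest path. Put

$$
\xi=M^{-1/(k+1/\nu)},\qquad n=\lfloor\xi^{-k}\rfloor=o(M).
$$

By Corollary 1(A), $x^{((l+1)n)}=x^\star$ with probability $1-o(1)$. From then on, consider the trajectories that follow the path and remain at $x_l$ until the end. For $h<l$, require that the move out of $x_h$ occurs on the $t_h$-th step spent there, where

$$
1\le t_h\le\xi^{-\min\{k,r(x_h)\}}.
$$

All moves occur at steps $j\in(n,(l+1)n]$. There, (4) gives $u_j\asymp\xi$ and $c_j\asymp\xi^k$.

By (11), $P_j(x,x)\ge\exp(-C(u_j^{r(x)}+\beta_j))$. Along each of these trajectories we have $u_j\lesssim\xi$, and

$$
t_h\xi^{r(x_h)}\le1,\qquad n\xi^{r(x_l)}\le1,\qquad\sum_j\beta_j\le L/a_{\min}.
$$

The steps without a move therefore contribute a factor bounded below. Apply the reverse of (10) to the moves and sum over all choices of the $t_h$. This gives

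$$
\mathcal E_M\gtrsim\prod_{h<l}\xi^{w_k(x_h,x_{h+1})}=\xi^{\Lambda_k}=M^{-\kappa}.
$$

**(Step 2: real values of $k$)** We claim that

$$
\Lambda_k\ge\kappa\,(k+1/\nu)\quad\text{for all real }k\ge0.\tag{13}
$$

This is immediate for integers and for $k>N$. Otherwise, let $j<k<j+1\le N$ with $j$ an integer. Then $\mathcal Z_k=\mathcal Z_{j+1}\subseteq\mathcal Z_j$. The length of a fixed path into $\mathcal Z_k$ is affine in the parameter on $[j,j+1]$, and it satisfies the required inequality at both endpoints. This proves (13).

**(Step 3: the last exit)** Let $v_i(y)$ be the probability that none of $x^{(i)},\dots,x^{(0)}$ equals $x^\star$, given $x^{(i)}=y$. Decomposing by the last visit to $x^\star$ gives

$$
\mathcal E_M\le\max_yv_M(y)+\sum_{i=1}^MY_i,\qquad Y_i=\sum_{y\ne x^\star}P_i(x^\star,y)\,v_{i-1}(y).
$$

By (2), $v_i\le\exp(-K^{-N}\sum_{j\le i}u_j^N)$. Thus $v_M$ and $Y_M$ are exponentially small.

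For $i<M$, redefine $\xi=(i/M)^\nu$, and define $k\ge0$ by $\xi^k=1/i$. Then $\xi^{k+1/\nu}=1/M$. If $k>N+1$, we have $i\ge M^{1/2}$ and

$$
\sum_{j<i}u_j^N\gtrsim i\xi^N\ge i^{1/(N+1)}.
$$

These $Y_i$ together are smaller than every power of $1/M$. It remains to treat $k\le N+1$, where $M^{-\nu}\le\xi\le M^{-1/(N+2)}$.

**(Step 4: paths after the exit)** Fix $\eta\in(0,1)$ and an integer $m\ge\kappa(N+2)$. Put $k'=[k-\eta]_+$, and let $\ell(y)$ be the $w_k$-distance from $y$ to $\mathcal Z_{k'}$. We claim that, uniformly in $i$ and $y\ne x^\star$,

$$
v_{i-1}(y)\lesssim\xi^{\ell(y)}+\xi^m.\tag{14}
$$

This is trivial for $y\in\mathcal Z_{k'}$. Call the other nonoptimal solutions *unstable*. If $y$ is unstable, then $1\le r(y)<k-\eta$, so $i\ge1/\xi$ is large.

In the window of steps $i/2\le j<i$, we have $u_j\asymp\xi$ and $c_j\lesssim\xi^k$. For unstable $x$ and any $x'\ne x$, Lemma 3 therefore gives

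$$
1-P_j(x,x)\gtrsim\xi^{r(x)}\ge\frac{\xi^{-\eta}}{i},\qquad\frac{P_j(x,x')}{1-P_j(x,x)}\lesssim\xi^{w_k(x,x')}.\tag{15}
$$

Put $n_0=mK^N$. Consider a path of at most $n_0$ edges, each starting at an unstable solution. By the second bound in (15), the first moves in the window follow this path with probability $\lesssim\xi^{w}$, where $w$ is its $w_k$-length. The number of such paths is bounded.

Within the window, a run that avoids $x^\star$ does one of the following.

1. It reaches $\mathcal Z_{k'}$ in at most $n_0$ moves. This has probability $\lesssim\xi^{\ell(y)}$.
2. Its first $n_0$ moves are all among unstable solutions. Any $K^N$ consecutive moves include a worsening one, so the path has length at least $m$. This has probability $\lesssim\xi^m$.
3. It remains unstable and makes fewer than $n_0$ moves. Then one of its first $n_0$ waiting periods lasts $\gtrsim i$ steps. By the first bound in (15), this has probability at most $n_0e^{-b\xi^{-\eta}}\lesssim\xi^m$.

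This proves (14).

**(Step 5: summation)** By (4), (8), and (10), $P_i(x^\star,y)\lesssim\xi^{w_k(x^\star,y)}/i$. With (14), this gives

$$
Y_i\lesssim\big(\xi^{\ell(x^\star)}+\xi^m\big)/i.
$$

Shortest paths may be taken simple, and $|w_k-w_{k'}|\le(NS_2+1)\eta$. Hence (13) yields

$$
\ell(x^\star)\ge\Lambda_{k'}-K^N(NS_2+1)\eta\ge\kappa(k+1/\nu)-C_0\eta,
$$

where $C_0$ does not depend on $\eta$. Also $\xi^m\le M^{-\kappa}$. Thus $Y_i\lesssim M^{-\kappa+C_0\nu\eta}/i$, and

$$
\mathcal E_M\lesssim M^{-\kappa+C_0\nu\eta}\ln M.
$$

Since $\eta$ is arbitrary, the upper bound follows. ∎

### Proof of Theorem 3

For the upper bounds, fix a $(D,H)$-ladder. By (2), $\sigma_j\ge K^{-N}u_j^D$.

**(A)** Put $n_*=M^{\nu D/(\nu D+1)}$. By (4), (5), and (12),

$$
F_{i-1}\lesssim e^{-b(i/n_*)^{\nu D+1}},\qquad\epsilon_i\lesssim M^{-\nu S_1}i^{\nu S_1-S_2}.
$$

Use (12) with $n=M$. The term $F_M$ is exponentially small, and the terms with $i>n_*$ sum to $O(M^{-\nu S_1}n_*^{\nu S_1-S_2+1})$. Therefore

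$$
\mathcal E_M\lesssim M^{-\nu S_1}\sum_{i\le n_*}i^{\nu S_1-S_2}\asymp\psi_M.\tag{16}
$$

Here the sum has order $n_*^{\nu S_1-S_2+1}$, $\ln M$, or $1$, according as $\nu S_1-S_2+1$ is positive, zero, or negative.

For the trap, the index $T$ of Lemma 4 is deterministic and satisfies $T\asymp n_*=o(M)$. By (4), the sum in Lemma 4(A) has the same order as the middle expression in (16). Hence $\mathcal E_M\gtrsim\psi_M$.

**(B)** If $Mu_M^D\le b_0$, then $T=M$ surely, and Lemma 4(B) applies. Otherwise $u_T^D>b_0/M$ surely. This is immediate when $T=M$, and when $T<M$ it holds because step $T+1$ is not late.

Put $\theta=S_1/S_2$. We have $c_i\ge1-u_{i-1}/u_i$, and $1-t^\theta\le\max(1,\theta)(1-t)$ on $[0,1]$. Hence

$$
\sum_{i\le T}u_i^\theta c_i\ge\frac{\sum_{i\le T}(u_i^\theta-u_{i-1}^\theta)}{\max(1,\theta)}=\frac{u_T^\theta}{\max(1,\theta)}.
$$

By Jensen's inequality and $T\le M$,

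$$
\sum_{i\le T}u_i^{S_1}c_i^{S_2}\ge M^{1-S_2}\Big(\sum_{i\le T}u_i^\theta c_i\Big)^{S_2}\gtrsim M^{1-S_2-S_1/D}.
$$

Lemma 4(A) now gives the claim.

**(C)** Here $u_i=e^{-M/i}<1/2$. For $i\ge2$,

$$
c_i\le2\Big(1-\frac{u_{i-1}}{u_i}\Big)\le\frac{2M}{i(i-1)}\le\frac{4\ln^2(1/u_i)}{M}.
$$

The final bound also holds for $c_1=1$. Fix $\eta\in(0,1)$. By (5), $\epsilon_i\lesssim M^{-S_2}u_i^{(1-\eta)S_1}$.

Take $n=\lfloor DM/((1-\eta)\ln M)\rfloor$, which is at most $M$ for large $M$. Then $u_n^D\le M^{-1+\eta}$, so

$$
\sum_{i\le n}\epsilon_i\lesssim M^{1-S_2-(1-\eta)^2S_1/D}.
$$

The number of indices $i\le n$ with $u_i^D\ge M^{-1+\eta/2}$ is $\gtrsim M/\ln M$. Thus $\sum_{i\le n}\sigma_i\gtrsim M^{\eta/2}/\ln M$, and $F_n$ is smaller than every power of $1/M$. Apply (12) and let $\eta\to0$. ∎

## References

[1] H. Lee, T. M. Vielmetti, X. Wang, and D. Panagou. Discrete model-based diffusion for combinatorial optimization in multi-robot task allocation. arXiv:2611.13382, 2026.

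[2] C. Pan, Z. Yi, G. Shi, and G. Qu. Model-based diffusion for trajectory optimization. *NeurIPS*, 2024.

[3] J. Austin, D. D. Johnson, J. Ho, D. Tarlow, and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.

[4] Z. Yi, C. Pan, G. Shi, and G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520, 2026.

[5] I. Wegener. Methods for the analysis of evolutionary algorithms on pseudo-Boolean functions. In *Evolutionary Optimization*, Kluwer, 2002.

[6] C. Witt. Fitness levels with tail bounds for the analysis of randomized search heuristics. *Information Processing Letters*, 114:38–41, 2014.

[7] P. K. Lehre. Fitness-levels for non-elitist populations. *GECCO*, 2011.

[8] J. E. Rowe and D. Sudholt. The choice of the offspring population size in the $(1,\lambda)$ evolutionary algorithm. *Theoretical Computer Science*, 545:20–38, 2014.

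[9] B. Doerr, C. Doerr, and F. Ebel. From black-box complexity to designing new genetic algorithms. *Theoretical Computer Science*, 567:87–104, 2015.

[10] D. Antipov, B. Doerr, and V. Karavaev. A rigorous runtime analysis of the $(1+(\lambda,\lambda))$ GA on jump functions. *Algorithmica*, 84:1573–1602, 2022.

[11] O. Catoni. Rough large deviation estimates for simulated annealing: Application to exponential schedules. *Annals of Probability*, 20:1109–1146, 1992.

[12] A. Trouvé. Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms. *Annales de l'I.H.P. Probabilités et Statistiques*, 32:299–348, 1996.

[13] C. Cot and O. Catoni. Piecewise constant triangular cooling schedules for generalized simulated annealing algorithms. *Annals of Applied Probability*, 8:375–396, 1998.

[14] R. Cerf. Asymptotic convergence of genetic algorithms. *Advances in Applied Probability*, 30:521–550, 1998.

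[15] O. François. Global optimization with exploration/selection algorithms and simulated annealing. *Annals of Applied Probability*, 12:248–271, 2002.
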